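# Privacy accounting without hindsight: How much do a posteriori bounds save?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output differential privacy (ODP) charges a mechanism after it has run, at a price that depends on its output. Privacy filters and odometers charge each mechanism before it runs. We ask how much of the advantage of ODP remains if a mechanism may be replaced by any adaptive sequence of ordinary differentially private steps with the same output distribution.

For pure differential privacy we determine the answer up to constant factors. If the expected ODP price is $c$, the largest possible saving has order $(1+c)\ln(1+c)-c\ln c$, which is about $c\ln(1/c)$ for small $c$ and $\ln c$ for large $c$. The upper bound is a black-box transformation that is exact and works on all databases at once. The lower bounds come from a sampling mechanism and from randomized response. As a consequence, ODP composition with a constant budget and $I$ rounds can be a factor $\Theta(\log I)$ cheaper than every implementation that pays in advance, and no more.

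## 1 Introduction

Differential privacy (DP) limits how strongly the output of a computation may depend on one record.

**Definition 1** (Differential Privacy [1]). A mechanism $M$ is $(\varepsilon,\delta)$-DP if
$$\Pr(M(x)\in S)\le e^\varepsilon\Pr(M(x')\in S)+\delta$$
for all neighboring databases $x,x'$ and all sets $S$. For $\delta=0$ we say $\varepsilon$-DP.

Hartmann, Bindschaedler, Bentkamp and West [5] refine this guarantee to *output differential privacy* (ODP), in which each output has its own $\varepsilon$, its *price*. They prove that a curator only has to deduct the price of the output that occurs. They also compare ODP with privacy filters [11], which allow adaptively chosen parameters but charge them in advance. They find that filters can match some of their savings, and attribute others to ODP alone.

Such a comparison depends on how a mechanism is cut into steps. The toy mechanism of [5] flips a coin and then either runs the Laplace mechanism, at price $\varepsilon$, or returns $\bot$, at price $0$. As a single step it costs $\varepsilon$ under a filter. If the coin flip is a separate step, the filter charges exactly what ODP charges.

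For a harder example, let $x$ be a database of bits with $|x|$ ones, and let $\eta$ be small. The mechanism $M^{\rm samp}_\eta$ works as follows:

1. Append an extra one to $x$.
2. Keep each record independently with probability $1-e^{-\eta}$.
3. Return $\top$ if a one was kept, and $\bot$ otherwise.

The output $\bot$ has probability $e^{-\eta(|x|+1)}$, so its price is $\eta$. By concavity of $1-e^{-t}$, the probability of $\top$ changes by a factor of at most $2$ between neighbors, so its price is $\ln2$. Here the curator cannot first announce which price applies, since that announcement is the expensive output. But some less obvious decomposition might exist. This leads to our question: *how much does ODP save over the best implementation that pays for every step in advance?*

### 1.1 Our contributions

The answer is given by the function
$$\Gamma(c)=(1+c)\ln(1+c)-c\ln c,\qquad \Gamma(0)=0.$$

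**Every ODP mechanism can be paid for in advance.** Any pure ODP mechanism can be implemented exactly by adaptively chosen pure DP steps. An output of price $p$ then costs $p+O(\Gamma(p))$ in expectation. The bound does not depend on the database, the output space or the largest price. We also give a version for $\delta>0$.

**The overhead is necessary at every scale.** On the all-zero database, $M^{\rm samp}_\eta$ has expected price at most $2\eta$, while every implementation costs $\Omega(\eta\log(1/\eta))$. For large expected prices $c$, an additive overhead $\Omega(\log c)$ is necessary. The reason is that randomized response on many bits cannot be split into two parts without wasting budget.

**The same logarithm governs composition.** An ODP composition with budget $\varepsilon_t\ge2$ and $I\gg\varepsilon_t$ rounds can be reproduced at expected cost $O(\varepsilon_t\log(I/\varepsilon_t))$, and this is tight.

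### 1.2 Organization of the paper

Sec. 2 discusses earlier work, and Sec. 3 states the model and the main theorem. We construct the implementation in Sec. 4 and give the lower bounds in Sec. 5. Sec. 6 treats composition, and Sec. 7 concludes. The longer proofs are in the appendix.

## 2 Related work

Output-dependent guarantees were introduced as *ex-post privacy* by Ligett et al. [8], whose definition corresponds to ODP with $\delta=0$. Composition under a fixed budget is studied in [5, 7, 12]. Ligett et al. and Ghazi et al. [3] design ex-post mechanisms and compare them with one particular alternative, which reruns a mechanism with a doubling budget. We also use doubling, but our upper bound covers arbitrary mechanisms and our lower bounds cover arbitrary alternatives.

Filters and odometers are due to Rogers et al. [11]. Haney et al. [4] define odometers through the privacy of truncated views. Odometers are known to yield ex-post guarantees [10]; our question concerns the converse. The closest result in that direction that we know of is by Räisä et al. [10], who show that the Brownian mechanism [14] is equivalent to a sequence of ordinary Gaussian mechanisms. That result concerns one mechanism, under Rényi accounting.

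Taylor et al. [13] prove arbitrarily large separations between filters that see realized outputs and filters that see only the invoked mechanisms. In their model the release rules are fixed, and the filter decides when to stop. Our curator may replace the mechanisms as well. Our lower bounds therefore hold against a much larger class of implementations, and our upper bound shows that for ODP accounting only a logarithm survives this freedom.

Two of our tools have precedents. Randomly withholding results is central to private selection [3, 9]. Resampling hidden variables given a transcript is used by Joseph et al. [6] to reduce interaction in local DP.

## 3 A priori implementations of ODP mechanisms

Our upper bounds hold for any symmetric neighbor relation. In the lower bounds, neighbors differ in the value of one record. We assume that all sets are measurable, and probabilities of non-discrete transcripts are to be read as densities. A subscript, as in $\Pr_x$, indicates the input database.

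**Definition 2** (ODP [5]). Let $\mathcal P=\{P_k\}$ be a countable partition of the output set and let $\mathcal E:\mathcal P\to\mathbb R_{\ge0}$. A mechanism $M$ is $(\mathcal P,\mathcal E,\delta)$-ODP if for all neighbors $x,x'$ and all $S$,
$$\Pr(M(x)\in S)\le\delta+\sum_k e^{\mathcal E(P_k)}\Pr(M(x')\in S\cap P_k).$$

We call $M$ *pure* if $\delta=0$. We write $Y$ for its output, $\mathcal E(y)=\mathcal E(P_k)$ for the price of $y\in P_k$, and $C(x)=\mathbb E_x[\mathcal E(Y)]$ for the expected price. For any function $\varphi$ with values in $[0,1]$, integrating the definition over the sets $\{\varphi>t\}$ gives
$$\mathbb E_x[\varphi(Y)]\le\mathbb E_{x'}\big[e^{\mathcal E(Y)}\varphi(Y)\big]+\delta.\tag{1}$$

**Definition 3** (A priori protocol). A *protocol* proceeds in steps, and its *transcript* is the list of their outputs. As a function of the transcript so far, it either halts and returns a value, or declares a number $\varepsilon_i\ge0$ and an $\varepsilon_i$-DP mechanism. That mechanism is then run on the database with fresh randomness. The protocol must halt almost surely. Its *cost* is $T=\sum_i\varepsilon_i$. It *implements* $M$ if the returned value is distributed as $M(x)$ for every $x$.

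Coin flips are steps with $\varepsilon_i=0$, and there are no computational restrictions. The *truncation at $s$* of a protocol stops just before a step that would take the sum of the declared parameters above $s$. This is the basic privacy filter with budget $s$.

**Lemma 4** ([11]). *If the parameters of a transcript sum to $b$, its probabilities on neighboring databases differ by a factor of at most $e^b$. In particular, the truncation at $s$ is $s$-DP.*

*Proof.* Multiply the likelihood ratios of the steps. ∎

Thus ODP accounting never needs to charge more than $T$. Our main theorem says how much less it can charge.

**Theorem 5.** *There are universal constants $K,\kappa>0$ such that the following hold.*

*(a) For every pure ODP mechanism $M$ and every $\xi>0$, some protocol implements $M$ and satisfies, for all $x$,*
$$\mathbb E_x[T\mid Y]\le\mathcal E(Y)+K\,\Gamma(\mathcal E(Y))+\xi.$$
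*In particular, $\mathbb E_x[T]\le C(x)+K\,\Gamma(C(x))+\xi$.*

*(b) For every $c>0$ there is a pure ODP mechanism such that every protocol implementing it has a database $x$ with*
$$C(x)\le c\qquad\text{and}\qquad\mathbb E_x[T]\ge C(x)+\kappa\,\Gamma(c).$$

Since $\Gamma'(p)=\ln(1+1/p)$, the function $\Gamma$ is increasing and concave. The last claim of (a) therefore follows from Jensen's inequality. We will also use
$$\Gamma(p)\ge p\ln(e/p)\quad(p\le1),\qquad\Gamma(p)\ge\ln(p+2)\quad(p\ge1).\tag{2}$$
These follow from $(1+p)\ln(1+p)\ge p$ and from $p\ln(1+1/p)\ge\ln2$ for $p\geq 1$, respectively.

## 4 Implementing arbitrary ODP mechanisms

Call an event $F$ *$b$-private* if $\Pr_x(F)\le e^b\Pr_{x'}(F)$ for all neighbors $x,x'$. Disjoint unions of $b$-private events are $b$-private.

A first attempt would try increasing budgets $s$ and release $Y$ as soon as $\mathcal E(Y)\le s$. This fails because the event $\mathcal E(Y)>s$ need not be $s$-private, as $M^{\rm samp}_\eta$ shows. We repair it by occasionally delaying cheap outputs too.

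### 4.1 Adding a surcharge

For $s>0$ and $p\ge0$ let
$$q_s(p)=\begin{cases}1,&s<p,\\[2pt]\dfrac{1-e^{-p}}{e^s-e^{-p}},&s\ge p.\end{cases}$$
Given $Y$, draw a *bill* $Z\ge\mathcal E(Y)$ with $\Pr(Z>s\mid Y)=q_s(\mathcal E(Y))$, without further access to the database. Note that $q_s(p)\le p/s$. Hence, for $0<p\le t$,
$$\mathbb E[\min(Z,t)\mid\mathcal E(Y)=p]\le p+p\ln(t/p).\tag{3}$$

**Lemma 6.** *Let $M$ be $(\mathcal P,\mathcal E,\delta)$-ODP and let $s>0$. Let $F$ be either the event $\{Z>s\}$, or an event determined by $(Y,Z)$ and contained in $\{Z\le s\}$. Then $\Pr_x(F)\le e^s\Pr_{x'}(F)+\delta$ for all neighbors $x,x'$.*

*Proof.* If $F\subseteq\{Z\le s\}$, apply (1) to $\varphi(y)=\Pr(F\mid Y=y)$, which vanishes when $\mathcal E(y)>s$.

For $F=\{Z>s\}$, write $p=\mathcal E(Y)$ and $q=q_s(p)$. Apply (1) to $\varphi=e^{-p}(1-q)$, with $x$ and $x'$ exchanged. This gives $\mathbb E_{x'}[e^{-p}(1-q)]\le\mathbb E_x[1-q]+\delta$, that is,
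$$\Pr_x(Z>s)\le\mathbb E_{x'}\big[1-e^{-p}(1-q)\big]+\delta.$$
If $p\le s$, the integrand equals $e^sq$. If $p>s$, it equals $1\le e^sq$. ∎

The lemma is useful by itself. ODP composition only admits a mechanism if the remaining budget covers its largest price. By contrast, "return $Y$ if $Z\le s$, and refuse otherwise" is $(s,2\delta)$-DP for any $s$, and it refuses with probability at most $C(x)/s$.

### 4.2 Removing secret state

A protocol cannot keep $Y$ and $Z$ secret between steps. It can, however, resample them.

Consider a process that has access to $x$, may keep secret state, and emits messages $W_1,W_2,\dots$. Assume that it stops almost surely, that the messages determine whether it has stopped, and that there are countably many non-final histories.

**Lemma 7.** *Suppose that each non-final history $h$ has a bound $b(h)$ such that, for all $S$, the event "the process emits $h$ and then a message in $S$" is $b(h)$-private. Then there is a protocol whose transcript is distributed as the sequence of messages, on every database. On a transcript with $r$ messages its cost is*
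$$2b_1+\dots+2b_{r-1}+b_r,\qquad\text{where } b_i=b(W_1,\dots,W_{i-1}).$$

*Proof.* Step $i$ samples $W_i$ from its conditional distribution on $x$, given the history $h$. The probability of a set $S$ is $\Pr_x(h,\,W_i\in S)/\Pr_x(h)$. The event in the numerator is $b_i$-private. The event in the denominator is $b_{i-1}$-private, with $b_0=0$. So the step is $(b_i+b_{i-1})$-DP. If $\Pr_x(h)=0$, the same holds for all neighbors of $x$, and on such databases the step returns a fixed symbol. ∎

Each step can be sampled by rerunning the process until it produces $h$. Black-box access to $M$ and its prices is therefore enough.

### 4.3 The protocol

Lemmas 6 and 7 make doubling work, but doubling loses a constant factor. For large prices we instead announce the rounded price, and hide it among random decoys.

**Algorithm 1** (Message process; $s_0\le\min(1,\xi/3)$ is a power of two)

1. Draw $Y\sim M(x)$ and its bill $Z$. Let $n=\lceil\mathcal E(Y)\rceil$.
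2. For $s=s_0,2s_0,\dots,1$: if $Z\le s$, emit $Y$ and stop. Otherwise emit WAIT.
3. For rounds $k=1,2,\dots$, with $N_k=2^{2^k}$:
   - With probability $1/N_k$, emit a uniform *decoy* from $\{0,\dots,N_k-1\}$, then emit WAIT.
   - Otherwise, if $n<N_k$, emit $n$, then emit $Y$ and stop.
   - Otherwise emit $0$, then emit WAIT.

Applying Lemma 7 to this process proves Thm. 5(a) with $K=107$. We defer the calculation to Appendix A. Line 2 produces the term $p\ln(1/p)$ through (3). Line 3 pays for $n$ once, and all its other messages together cost $O(\log(n+1))$ in expectation.

**Application to existing mechanisms.** Suppose that $M$ is pure and that $\{\mathcal E(Y)>s\}$ is already $s$-private for all $s$. Then we may take $Z=\mathcal E(Y)$ and continue the doubling in line 2 indefinitely, which gives $T\le6\mathcal E(Y)+\xi$.

This applies to the tested logistic regression of [5], whose test result is DP at the lower of its two prices. It also applies to the Sparse Vector Technique on a fixed list of queries. There, shifting the threshold noise shows that "at least $k$ positive answers" is $\varepsilon_1$-private, where $\varepsilon_1$ is the budget for the threshold and the smallest price. For these mechanisms, ODP saves at most a constant factor.

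### 4.4 Approximate ODP

For $\delta>0$ we allow steps that are $(\varepsilon_i,\delta_i)$-DP. The following theorem is proved in Appendix B.

**Theorem 8.** *Let $M$ be $(\mathcal P,\mathcal E,\delta)$-ODP with all prices in $[\eta,\varepsilon]$, where $0<\eta\le\varepsilon\le1$. Then some protocol implements $M$ with $\sum_i\delta_i\le38\,\delta\varepsilon/\eta$ on every transcript and, for all $x$,*
$$\mathbb E_x[T\mid Y]\le6\,\mathcal E(Y)\Big(1+\ln\frac{\varepsilon}{\mathcal E(Y)}\Big).$$

## 5 Mechanisms for which ODP is strictly cheaper

### 5.1 Small prices

Consider $M^{\rm samp}_\eta$ with $\eta\le1$, on databases of at least $1/\eta$ bits. On the all-zero database $\mathbf 0$, the output $\top$ has probability at most $\eta$, so $C(\mathbf 0)\le2\eta$.

**Theorem 9.** *Suppose that on every database, the output of a protocol is within total variation distance $\eta$ of that of $M^{\rm samp}_\eta$. Then*
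$$\mathbb E_{\mathbf 0}[T]\ge\frac\eta e\ln\frac1\eta-3\eta.$$

*Proof.* Fix $s\in[\eta,1]$. The event $F$ that $T>s$ or that the output is $\top$ is determined by the truncation at $s$. It is therefore $s$-private. Let $x$ have $\lfloor1/s\rfloor$ ones, so that $s|x|\le1$ and $|x|+1\ge1/s$. By group privacy,
$$\Pr_{\mathbf 0}(T>s)+2\eta\ \ge\ \Pr_{\mathbf 0}(F)\ \ge\ e^{-1}\Pr_x(F)\ \ge\ e^{-1}\big(1-e^{-\eta/s}-\eta\big).$$
Use $1-e^{-t}\ge t-t^2/2$ and integrate over $s\in[\eta,1]$. This gives
$$\mathbb E_{\mathbf 0}[T]\ge\frac\eta e\ln\frac1\eta-\Big(2+\frac3{2e}\Big)\eta.\qquad∎$$

The proof only uses that truncations are DP. The bound thus also holds for procedures with secret state, as long as their truncation at each $s$ is $s$-DP, which is the kind of guarantee required of odometers in [4].

### 5.2 Large prices

For an integer $L$, let a database consist of one record $j\in\{1,\dots,L\}$ and a vector $w$ of $4^L$ binary records. Put $m_j=2^{L+j}$ and $\ell_j=\ln m_j$. The mechanism $M^{\rm RR}_L$ works as follows:

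1. With probability $1-1/L$ let $J=j$. Otherwise draw $J$ uniformly from $\{1,\dots,L\}$.
2. Let $y$ consist of the first $m_J$ bits of $w$, each flipped independently with probability $1/(m_J+1)$.
3. Return $(J,y)$.

Changing $j$ changes the probability of an output by a factor of at most $L^2\le m_1$. Changing a bit changes it by a factor of at most $m_J$. So $M^{\rm RR}_L$ is pure ODP with price $\ell_J$, and
$$C(j,w)\le\min(\ell_j+1,\ 2L).$$

A protocol has to spend $\Omega(\log L)$ before it knows roughly which price to pay. It could hope to learn about $w$ at the same time, so that this budget is not lost. The next lemma shows that about half of it is lost regardless. Recovering $m$ bits in one step requires $\varepsilon\approx\ln m$, and having already spent $b\ll\ln m$ lowers this requirement by at most about $b/2$.

**Lemma 10.** *Let $\pi$ be a distribution on $\{0,1\}^m$ with $\pi(w)\le e^b\pi(w')$ for all neighbors $w,w'$. Let $R$ be an $\varepsilon$-DP mechanism on $\{0,1\}^m$. Then*
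$$\Pr_{w\sim\pi}(R(w)=w)\le\frac{e^b}m+\frac{2e^{b+2\varepsilon}}{m^2}.$$

*Proof.* Let $H$ be the adjacency matrix of the hypercube. Put $g(w)=\Pr(R(w)=w)$, $u=\sqrt\pi$ and $v=ug$, pointwise. The probability in question is $\sigma=\langle u,v\rangle$. We have $\|u\|_2=1$ and $Hu\ge me^{-b/2}u$ pointwise. Hence
$$\|Hv\|_2\ge\langle u,Hv\rangle=\langle Hu,v\rangle\ge me^{-b/2}\sigma.$$

The matrix $H^2$ has entries $m$ on the diagonal, $2$ at distance two, and $0$ elsewhere. If $w'$ is at distance two from $w$, then $g(w')\le e^{2\varepsilon}\Pr(R(w)=w')$. Summing over $w'$ gives $(H^2g)(w)\le m+2e^{2\varepsilon}$. Since $u(w)u(w')\le(\pi(w)+\pi(w'))/2$,
$$\|Hv\|_2^2=\sum_{w,w'}H^2_{w,w'}\,v(w)v(w')\le\sum_w\pi(w)g(w)(H^2g)(w)\le\sigma\,(m+2e^{2\varepsilon}).$$
Combining the two bounds proves the lemma. ∎

**Theorem 11.** *For all sufficiently large $L$, every protocol that implements $M^{\rm RR}_L$ satisfies, on average over a uniformly random database,*
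$$\mathbb E[T-C(j,w)]\ge\tfrac1{24}\ln L-4.$$

We defer the proof to Appendix C. It looks at the first step that takes the cost above $\frac12\ln L$. This step is chosen with little knowledge of $j$, so it rarely takes the cost close to $\ell_j$. If it overshoots, the protocol has overpaid. If it undershoots, Lemma 10 applies.

*Proof of Thm. 5(b).* For $c$ below a small constant $c_0$, use $M^{\rm samp}_{c/2}$ and Thm. 9, noting that $\Gamma(c)\sim c\ln(1/c)$ as $c\to0$. For $c$ above a large constant $c_1$, use $M^{\rm RR}_{\lfloor c/2\rfloor}$ and Thm. 11, noting that $\Gamma(c)\sim\ln c$ as $c\to\infty$. For $c_0\le c\le c_1$, the mechanism $M^{\rm samp}_{c_0/2}$ gives a fixed positive gap, while $\Gamma(c)\le\Gamma(c_1)$. ∎

## 6 Consequences for composition

In the composition experiment of [5], an adversary adaptively chooses an ODP mechanism and its input databases in each of $I$ rounds. The price of each output is deducted from a budget $\varepsilon_t$, and the largest price of the chosen mechanism must fit into what remains. The adversary's *view* consists of its coins and the outputs. We consider pure mechanisms.

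An *a priori curator* answers each round by running steps as in Def. 3. It may use all earlier transcripts, but it has no access to a round's database before that round. It must produce the correct distribution of the view for all databases.

**Theorem 12.** *Let $\xi>0$, $\beta\in(0,1)$ and $G=I\,\Gamma(\varepsilon_t/I)$.*

*(a) Some a priori curator has expected total cost at most $\varepsilon_t+KG+\xi$ against every adversary.*

*(b) Some a priori curator has total cost at most $6\varepsilon_t+12G+12\ln(1/\beta)+\xi$ with probability at least $1-\beta$, against every adversary.*

*(c) If $2\le\varepsilon_t\le I$, there is an adversary against which every a priori curator has expected total cost at least*
$$\frac{\varepsilon_t}{16}\Big(\frac1e\ln\frac{8I}{\varepsilon_t}-3\Big).$$

The proof is in Appendix D. Since $G\le\varepsilon_t(1+\ln(1+I/\varepsilon_t))$, parts (a) and (c) match up to a constant factor when $I/\varepsilon_t$ is large. By (b), the basic privacy filter with the stated budget reproduces any pure ODP composition to within total variation distance $\beta$.

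## 7 Conclusions

Once mechanisms may be reimplemented, the largest saving that pure ODP offers at expected price $c$ is $\Theta(\Gamma(c))$. In relative terms it vanishes for expensive mechanisms and grows logarithmically for cheap ones. We have not optimized the constants, and constant-factor savings can matter a great deal in practice.

Our baseline adds up the parameters of its steps, as ODP composition does. It would be interesting to compare ODP with per-record accounting [2], which can exploit the parallel structure of $M^{\rm RR}_L$. Another open case is that of interactive mechanisms, such as the Sparse Vector Technique with adaptive queries. Thm. 5 covers them only if the curator can rerun the analyst.

## A Proof of Thm. 5(a)

We determine the bounds required by Lemma 7 for Algorithm 1, and then add them up.

**Bounds in line 2.** By Lemma 6, the message at threshold $s$ has bound $s$. Indeed, emitting WAIT there is the event $\{Z>s\}$, and emitting an output there is contained in $\{Z\le s\}$.

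**Bounds in line 3.** Condition on $(Y,Z)$ and on reaching round $i$. Because of the decoys, each first message $g\in\{0,\dots,N_i-1\}$ has probability in $[N_i^{-2},1]$, and so does each pair $(g,\text{WAIT})$. Thus a non-final history $h$ that ends in round $k$ satisfies
$$\Pr_x(Z>1)\prod_{i\le k}N_i^{-2}\ \le\ \Pr_x(h)\ \le\ \Pr_x(Z>1).$$
The event $\{Z>1\}$ is $1$-private, and
$$1+2\sum_{i\le k}\ln N_i=1+4\ln N_k-2\ln4\le4\ln N_k.$$
So $h$ is $(4\ln N_k)$-private.

Next consider the event that a given history ends with the first message $g$ of a round and is followed by an output in $S$. Its probability given $Y=y$ does not depend on $x$, and it vanishes unless $\mathcal E(y)\le g$. By (1), this event is $g$-private. The two messages of round $k$ therefore have bounds $4\ln N_k$ and $g+4\ln N_k$.

**Cost of line 2.** If the process stops at threshold $s$, then $s\le\max(s_0,2Z)$. The cost is
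$$2(s-s_0)+s\le\xi+6Z.\tag{4}$$
If it does not stop in line 2, that line contributes at most $4$.

**Cost of line 3.** Fix $(Y,Z)$ with $Z>1$. An output of price $0$ has bill $0$, so $n\ge1$. Round $k$ contributes at most $16\ln N_k$, plus $2g$ if it emits a decoy $g$, plus $n$ if it is the final round. Given that the round is reached, the decoy term has expectation $(N_k-1)/N_k\le\ln N_k$.

Let $k^*$ be the least $k$ with $N_k>n$. Then $N_{k^*}\le\max(4,n^2)\le(n+1)^2$. Round $k^*+i$ is reached only after $i$ consecutive decoys, which has probability at most $4^{-i}$. In particular, the process stops almost surely. The expected contribution of line 3 is at most
$$n+17\Big(\sum_{k\le k^*}\ln N_k+\sum_{i\ge1}4^{-i}\,2^i\ln N_{k^*}\Big)\le n+51\ln N_{k^*}\le n+102\ln(n+1).$$

**Total.** Let $p=\mathcal E(Y)$. If $p=0$, the cost is at most $\xi$. If $0<p\le1$, then $n=1$ and $\Pr(Z>1\mid Y)\le p$. By (2) and (3),
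$$\mathbb E_x[T\mid Y]\le\xi+6p\ln(e/p)+p(1+102\ln2)\le\xi+78\,\Gamma(p).$$
If $p>1$, then by (2),
$$\mathbb E_x[T\mid Y]\le4+(p+1)+102\ln(p+2)\le p+107\,\Gamma(p).$$
Both $T$ and $Y$ are functions of the messages, so these bounds carry over from the process to the protocol. ∎

## B Proof of Thm. 8

Run line 2 of Algorithm 1 with thresholds $s_i=\min(2^i\eta,\varepsilon)$ for $i=0,\dots,r$, where $r$ is the first index with $s_r=\varepsilon$. At index $r$, emit $Y$ regardless of $Z$. Each step of the protocol samples the next message given the history, as in Lemma 7.

Let $U(x)$ be the probability of reaching index $i$ and emitting a message in $S$. Then $U(x)\le e^{s_i}U(x')+2\delta$. For $i<r$ this follows by applying Lemma 6 to WAIT and to the outputs separately. For $i=r$ it follows from (1). In particular, step $0$ is $(\eta,2\delta)$-DP.

For $i\ge1$ let $s=s_{i-1}$ and $V(x)=\Pr_x(Z>s)$. Since $q_s(p)$ is nondecreasing in $p$ and $\eta\le s\le1$,
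$$\frac1{V(x)}\le\frac1{q_s(\eta)}=1+\frac{e^s-1}{1-e^{-\eta}}\le\frac{(1+e)s}\eta.$$
Lemma 6 gives $V(x')\le e^sV(x)+\delta$, and we have $U(x')\le V(x')$. Hence
$$\frac{U(x)}{V(x)}\le e^{s_i}\frac{U(x')}{V(x')}\cdot\frac{V(x')}{V(x)}+\frac{2\delta}{V(x)}\le e^{s_i+s}\frac{U(x')}{V(x')}+\frac{(e+2)\delta}{V(x)}.$$
So step $i$ is $(s_i+s_{i-1},\,18\delta s_{i-1}/\eta)$-DP. As $\sum_{i<r}s_i\le2\varepsilon$, the $\delta_i$ sum to at most $38\delta\varepsilon/\eta$.

Stopping at index $0$ costs $\eta$, and stopping at index $i\ge1$ costs at most $6s_{i-1}$. In both cases the cost is at most $6\min(Z,\varepsilon)$. Now apply (3). ∎

## C Proof of Thm. 11

Put $a=\frac18\ln L$. All terms $o(1)$ are for $L\to\infty$ and are uniform over protocols.

**The protocol rarely underpays.** Fix $(j,w)$, and let $w'$ be $w$ with its first bit flipped. The event $F=\{J=j,\ y_1=w_1\}$ has probability at most $e^{-\ell_j}$ on $(j,w')$. For $0\le t\le\ell_j$, the event $F\cap\{T\le\ell_j-t\}$ is determined by the truncation at $\ell_j-t$. By Lemma 4 and the definition of the mechanism,
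$$\Pr_{(j,w)}(F,\ T\le\ell_j-t)\le e^{-t},\qquad\Pr_{(j,w)}(F^c)\le\frac1L+\frac1{m_j}.$$
It follows that $\Pr_{(j,w)}(T\le4a)=o(1)$ and that
$$\mathbb E_{(j,w)}\big[(\ell_j-T)_+\big]\le1+\ell_j\Big(\frac1L+\frac1{m_j}\Big)\le1+2\ln2+\frac1e<3.\tag{5}$$

**The cost rarely jumps to the right value.** Let $B$ be the first partial sum of declared parameters that exceeds $4a$, with $B=\infty$ if there is none. Each parameter is declared before its step is run, so $B$ is a function of the truncation at $4a$. Since $e^{4a}=\sqrt L$,
$$\Pr_{(j,w)}(|B-\ell_j|\le a)\le\sqrt L\,\Pr_{(1,w)}(|B-\ell_j|\le a).$$
The values $\ell_j$ are spaced $\ln2$ apart, so any number is within $a$ of at most $3a+1$ of them. For a uniformly random database this gives
$$\Pr(|B-\ell_j|\le a)\le\frac{3a+1}{\sqrt L}=o(1).\tag{6}$$

**Undershooting wastes budget.** Call the output *correct* if it equals $(j,(w_1,\dots,w_{m_j}))$. Condition on $j$, on the bits of $w$ after the first $m_j$, and on the transcript up to and including the step that defines $B$. Suppose that $B<\ell_j-a$.

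By Lemma 4 and Bayes' rule, the conditional distribution of the first $m_j$ bits satisfies the hypothesis of Lemma 10 with $b=B$. Let $R$ be the rest of the protocol, truncated at an additional cost of $\varepsilon=\ell_j+a-B$. It returns $y$ if the protocol halts with output $(j,y)$, and a dummy symbol otherwise. Then $R$ is $\varepsilon$-DP and uses fresh randomness. By Lemma 10 and $B>4a$, the conditional probability of a correct output with $T\le\ell_j+a$ is at most
$$e^{B-\ell_j}+2e^{2a-B}\le e^{-a}+2e^{-2a}=o(1).\tag{7}$$

**Combining the cases.** If $T\le\ell_j+a$, then $T\le4a$, or $|B-\ell_j|\le a$, or $B<\ell_j-a$. By the first paragraph, (6) and (7), a correct output with $T\le\ell_j+a$ has probability $o(1)$. On the other hand, the output is correct with probability at least
$$(1-1/L)(1+1/m_j)^{-m_j}\ge(1-1/L)/e.$$
Thus $\Pr(T>\ell_j+a)\ge1/3$ for large $L$. Together with (5), this gives $\mathbb E[T-\ell_j]\ge a/3-3$. The theorem follows from $C(j,w)\le\ell_j+1$. ∎

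## D Proof of Thm. 12

Let $p_1,\dots,p_I$ be the prices of the outputs, so that $\sum_ip_i\le\varepsilon_t$. Since $\Gamma$ is increasing and concave, $\sum_i\Gamma(p_i)\le G$.

**Part (a).** Apply Thm. 5(a) in each round with slack $\xi/I$, pass only the output to the adversary, and sum over the rounds.

**Part (b).** In each round use line 2 of Algorithm 1 with slack $\xi/I$, and continue doubling until the process stops. By Lemma 7 it suffices to analyze the message processes. By (4), the total cost is at most $\xi+6\sum_iZ_i$. Given the view, the bills $Z_i$ are independent.

For a price $p>0$ let $\theta=1-e^{-p}\le p$. For $t\ge0$ we have $\Pr(Z-p>t)\le\theta/(e^t-1+\theta)$. Substituting $e^{t/2}=1+z$,
$$\mathbb E\big[e^{(Z-p)/2}\big]-1\le\int_0^\infty\frac{\theta\,dz}{z^2+2z+\theta}\le\int_0^\infty\frac{\theta\,dz}{(z+1)(z+\theta)}=\frac{\theta\ln(1/\theta)}{1-\theta}.$$
Since $\theta\ln(1/\theta)\le1-\theta$, the right side is at most $\theta\ln(e/\theta)\le\Gamma(\theta)\le\Gamma(p)$. Thus $\mathbb E[e^{(Z-p)/2}]\le e^{\Gamma(p)}$, which also holds for $p=0$. By Markov's inequality, $\sum_i(Z_i-p_i)\le2G+2\ln(1/\beta)$ with probability at least $1-\beta$. This proves (b).

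**Part (c).** Let $\eta=\varepsilon_t/(8I)$. In each round the adversary invokes $M^{\rm samp}_\eta$ on a new database, as long as the remaining budget is at least $\ln2$. Let all these databases be $\mathbf 0$. The expected total price is at most $2\eta I=\varepsilon_t/4$. With probability at least $1/2$, the total price is therefore at most $\varepsilon_t/2$. In that case the remaining budget never falls below $1$, and all $I$ invocations take place.

Condition on any sequence of earlier outputs after which invocation $i$ takes place. The earlier transcripts do not depend on the $i$-th database, so they act as coin flips. With these coins, the curator's steps in round $i$ form a protocol that implements $M^{\rm samp}_\eta$. Each invocation takes place with probability at least $1/2$, so by Thm. 9 the expected total cost is at least
$$\frac I2\Big(\frac\eta e\ln\frac1\eta-3\eta\Big)=\frac{\varepsilon_t}{16}\Big(\frac1e\ln\frac{8I}{\varepsilon_t}-3\Big).\qquad∎$$
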